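\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\PW}{\ensuremath{\mathrm{PW}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\Pb}{\ensuremath{\mathsf{P}}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\best}{\operatorname{best}}
\newcommand{\worst}{\operatorname{worst}}

\title{A Short Proof of the Thresholds for Finding\\
Possible Winners with Few Undetermined Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textsc{Possible Winner} problem asks whether partial votes can be completed
so that a given candidate wins. Dey and Misra classified how many undetermined
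pairs per vote make this problem hard for smooth scoring rules,
Copeland$^\alpha$, maximin, and Bucklin. We give a short, self-contained proof
of their classification, with one correction. For scoring rules with
polynomial-time computable score vectors, all of their cases follow from one
number attached to the score vector, one reduction, and one flow algorithm. The
same reduction scheme handles the other three rules. The correction concerns
Copeland$^{1/2}$ with one undetermined pair per vote. This case was claimed to
be \NP-complete, and we show that it is in \Pb.
\end{abstract}

\section{Introduction}

Voters often leave some pairs of candidates uncompared. Their votes are then
partial orders, and the outcome of the election depends on how these orders are
completed. Konczak and Lang~\cite{KL} introduced the \textsc{Possible Winner}
problem, which asks whether some completion makes a given candidate win. Among
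pure scoring rules, the problem is in \Pb{} for plurality and veto and is
\NP-complete for all the others, by work of Betzler and Dorn~\cite{BD} and of
Baumeister and Rothe~\cite{BR}. Chakraborty and Kolaitis~\cite{CK} reproved this
dichotomy with three reductions from three dimensional matching. Their votes are
partial chains, in which the number of undetermined pairs grows with the number
of candidates. Xia and Conitzer~\cite{XC} showed that, for many rules, a
constant number of undetermined pairs per vote already causes hardness.

Dey and Misra~\cite{DM} asked for the exact number, and gave an answer for
smooth scoring rules and for the Copeland$^\alpha$, maximin, and Bucklin rules.
Theirs is the only proof of this classification that we know. It uses nine
reductions from three different problems, takes a tenth from~\cite{XC}, and
proves tractability for scoring rules case by case. We refer to their results by
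the numbers in the arXiv version of October 2016.

\subsection{Our Contribution}

We reprove the classification. The only outside facts we use are the
\NP-completeness of $(3,B2)$-SAT and the polynomial-time computability of
integral maximum flows. Let $t$ bound the number of undetermined pairs in a
vote.

\begin{itemize}
\item We attach a threshold $\theta$ to every score vector. For any scoring rule
whose vectors are computable in polynomial time, the problem is \NP-complete if
$t\ge\theta$ for all large numbers of candidates, and in \Pb{} if $t<\theta$ for
all large numbers of candidates [Theorem~\ref{thm:scoring}]. The four theorems
of~\cite{DM} on smooth rules follow by evaluating $\theta$
[Corollary~\ref{cor:smooth}].

\item One three-vote gadget, the \emph{relay}, does the work of seven of the
reductions in~\cite{DM}: four for scoring rules and three for Copeland$^\alpha$.
Each remaining gadget is a single vote or two copies of one vote. All the
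gadgets share one proof of correctness [Lemma~\ref{lem:fork}].

\item The algorithm for scoring rules needs no enumeration of partial orders.
Below the threshold, completing a vote amounts to choosing subsets of prescribed
sizes independently. There are only two ways for this to fail, and they are the
two gadgets of the reduction.
\end{itemize}

Table~\ref{tab:summary} lists the results for the other rules. We do not recover
one case of~\cite[Theorem 15]{DM}, namely hardness for Copeland$^{1/2}$ with
$t=1$. We prove that this case is in \Pb, so the claim fails unless $\Pb=\NP$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}\hline
Voting rule & \NP-hard & In \Pb\\\hline\hline
Copeland$^\alpha$, $\alpha\in\{0,\frac12,1\}$
 & $t\ge2$ [Theorem~\ref{thm:cophard}] & $t\le1$ [Theorem~\ref{thm:copeasy}]\\\hline
Copeland$^\alpha$, all other $\alpha\in[0,1]$
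 & $t\ge1$ [Theorem~\ref{thm:cophard}] & --\\\hline
Maximin
 & $t\ge2$ [Theorem~\ref{thm:maximin}] & $t\le1$ [Theorem~\ref{thm:maximin}]\\\hline
Bucklin
 & $t\ge2$ [Theorem~\ref{thm:bucklin}] & $t\le1$ [Theorem~\ref{thm:bucklin}]\\\hline
\end{tabular}
\caption{The thresholds agree with~\cite{DM} except at $\alpha=\frac12$.}
\label{tab:summary}
\end{table}

Several ingredients come from earlier work. Encoding an instance in partial
votes and then adjusting scores with complete votes is the method
of~\cite{XC,BD}. The individual partial votes we use have shapes found
in~\cite{XC,DM}, and our four-pair gadget is close to the $k$-approval
constructions of~\cite{XC,CK}. Adjusting scores by cyclic shifts is
standard~\cite{BD,BRR}. The relay adapts an idea from hardness proofs for sports
elimination~\cite{BGHS,KP}, in which unequal amounts of points pass through
auxiliary teams. The exceptional values $\alpha\in\{0,\frac12,1\}$ are those
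that Kern and Paulusma~\cite{KP} found in that setting. Flow algorithms for such
problems go back to Schwartz~\cite{Sch}. They are used for scoring rules
in~\cite{BD,DM,Ken}, and our algorithms for Copeland$^\alpha$ and maximin
follow~\cite{KP,Aziz,DM}.

\section{Preliminaries}

An election has $m\ge2$ candidates and $n$ votes. A \emph{complete vote} is a
linear order on the candidates, with positions numbered $1,\dots,m$ from the
top. The \emph{margin} $\DD(a,b)$ is the number of votes with $a\succ b$ minus
the number with $b\succ a$. Candidate $a$ \emph{wins}, \emph{ties}, or
\emph{loses} its \emph{contest} with $b$ according as $\DD(a,b)$ is positive,
zero, or negative. Under the first three rules below, the winners of the
election are the candidates of maximum score.

\smallskip\noindent\textbf{Positional scoring rules.}
For each $m$ there is an integer vector $s_1\ge\dots\ge s_m$ with $s_1>s_m$, and
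each vote gives $s_i$ points to the candidate in position $i$. Vectors that
differ by a shift and a positive scaling are identified. As usual, the vector is
assumed computable in time polynomial in $m$.

\smallskip\noindent\textbf{Copeland$^\alpha$.}
For a fixed $\alpha\in[0,1]$, a candidate scores $1$ for each contest won and
$\alpha$ for each contest tied.

\smallskip\noindent\textbf{Maximin.}
The score of $a$ is $\min_{b\ne a}\DD(a,b)$.

\smallskip\noindent\textbf{Bucklin.}
Let $N_k(a)$ count the votes that have $a$ in the top $k$ positions, and let
$\ell$ be least such that $N_\ell(a)>n/2$ for some $a$. The winners are the
candidates that maximize $N_\ell$.

\smallskip\noindent\textbf{Elections with incomplete information.}
A \emph{partial vote} is a partial order on the candidates. Its incomparable
pairs are \emph{undetermined}, and its linear extensions are its
\emph{completions}.

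\begin{definition}[$\PW_t$]
Fix a voting rule and a polynomial-time computable integer bound $t=t(m)$. Given
partial votes with at most $t$ undetermined pairs each, and a candidate $c$, can
the votes be completed so that $c$ is a winner?
\end{definition}

The problem is in \NP{} whenever winners can be computed in polynomial time.
This holds for all the rules above, provided that Copeland$^\alpha$ scores can
be compared in polynomial time, as they can for rational $\alpha$. So only
hardness needs proof in what follows.

Our reductions use a single kind of partial vote. Let $A$ and $B$ be disjoint
ordered lists of candidates. Take a complete vote in which $A$ starts at
position $i$ and $B$ follows immediately, with the other candidates placed
arbitrarily unless we say otherwise. Leave the $|A||B|$ pairs between $A$ and
$B$ undetermined. We write $[A\mid B]_i$ for the resulting partial vote. Its
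completions are the interleavings of $A$ and $B$, and we call the original vote
its \emph{default} completion.

\section{Results}

We allow $c$ to share first place, and treat unique winners in a remark at the
end of the section. We start with the two lemmas on which all the proofs rest.

An instance of $(3,B2)$-SAT is a CNF formula in which each clause has three
distinct variables and each variable occurs twice positively and twice
negatively. Satisfiability of such formulas is \NP-complete~\cite{BKS}. We
rewrite the formula as a set $T\subseteq X\times Y\times Z$ of triples, as in
the classical reduction to three dimensional matching~\cite{GJ}. Let $X$ be the
set of clauses. Each variable contributes its own elements $y_1,y_2$ to $Y$ and
$z_1,z_2$ to $Z$. For $i=1,2$, its $i$th positive occurrence becomes the triple
$(x,y_i,z_i)$ and its $i$th negative occurrence becomes $(x,y_i,z_{3-i})$, where
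$x$ is the clause containing that occurrence.

Two triples meet in $Y\cup Z$ exactly when they come from complementary
literals. Hence \emph{the formula is satisfiable if and only if $X$ can be
covered by pairwise disjoint triples}. Each element of $X$ lies in three
triples, each element of $Y\cup Z$ lies in two, and two triples share at most
one element.

Every reduction below has the elements of $X\cup Y\cup Z$ among its candidates.
For each triple $e=(x,y,z)$ it has a group of partial votes, the \emph{fork} of
$e$. All other votes are complete. The reduction specifies which completions of
the fork \emph{relieve} $x$, which \emph{charge} $y$, which charge $z$, and
which are \emph{legal}.

\begin{lemma}\label{lem:fork}
Suppose that the following hold.
\begin{enumerate}
\item[\textup{(F1)}] In a completed election, $c$ wins if and only if all forks
are legal, each element of $X$ is relieved by at least one fork, and each
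element of $Y\cup Z$ is charged by at most one fork.
\item[\textup{(F2)}] The default completion of a fork is legal and charges
nobody.
\item[\textup{(F3)}] Some legal completion of the fork of $(x,y,z)$ relieves
$x$, and every such completion charges both $y$ and $z$.
\end{enumerate}
Then $c$ is a possible winner if and only if the formula is satisfiable.
\end{lemma}

\begin{proof}
Given disjoint triples covering $X$, use legal relieving completions for their
forks and default completions for the rest. Then $c$ wins by (F1). Conversely,
if $c$ wins, choose for each $x\in X$ one triple whose fork relieves it. These
triples are disjoint by (F3) and (F1).
\end{proof}

For the algorithms, a \emph{request} $(S,r)$ asks us to pick $r$ distinct items
from a set $S$.

\begin{lemma}\label{lem:flow}
Given a list of requests and an integer capacity for each item, we can decide in
polynomial time whether all requests can be met without picking any item more
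often than its capacity.
\end{lemma}

\begin{proof}
Reject if a capacity is negative. Otherwise join a source to each request
$(S,r)$ by an arc of capacity $r$, each request to its items by unit arcs, and
each item to a sink by an arc of its capacity. The solutions are the integral
flows that saturate the arcs leaving the source.
\end{proof}

\subsection{Scoring Rules}

\begin{definition}
A \emph{step} of a score vector is an index $k$ with $s_k>s_{k+1}$, and its
\emph{size} is $s_k-s_{k+1}$. The step is \emph{inner} if $2\le k\le m-2$. Let
$\delta$ be the least size of a step. With $\min\emptyset=\infty$, put
\[
\tau=\min\{\,j-i : s_i-s_j>\delta\,\},\qquad
\theta=\begin{cases}
\min(\tau,4)&\text{if there is an inner step,}\\
\tau&\text{otherwise.}
\end{cases}
\]
For a scoring rule, $\theta_m$ denotes the value of $\theta$ for its vector of
length $m$.
\end{definition}

Thus $\tau$ is the shortest distance over which a candidate can gain more than
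the smallest step. For large $m$, the threshold $\theta_m$ is $2$ for Borda, $4$
for $k$-approval and $k$-veto with fixed $k\ge2$, $m-1$ for $(2,1,\dots,1,0)$,
and $\infty$ for plurality and veto.

\begin{theorem}\label{thm:scoring}
Fix a scoring rule whose vectors are computable in polynomial time.
\begin{enumerate}
\item[\textup{(a)}] If $t(m)\ge\theta_m$ for all large $m$, then $\PW_t$ is
\NP-complete. It is enough that, for some polynomial $p$, every interval
$[N,p(N)]$ contains an $m$ with $t(m)\ge\theta_m$.
\item[\textup{(b)}] If $t(m)<\theta_m$ for all large $m$, then $\PW_t$ is in
\Pb.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
The candidates are $c$, a dummy $w$, the elements of $X\cup Y\cup Z$, and one
candidate $g_e$ for each $e\in T$. Add idle candidates until $t(m)\ge\theta_m$;
polynomially many suffice. The fork of $e=(x,y,z)$ relieves $x$ if it gives $x$
fewer points than its default completion does. It charges $y$, or $z$, if it
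gives that candidate more points. It is legal if $g_e$ gains at most
$\sigma=\max(0,\Delta-2\delta)$ points over the default, where $\Delta>\delta$
is chosen below. Note that
\begin{equation}\label{eq:relay}
0\le\sigma\qquad\text{and}\qquad\Delta-2\delta\le\sigma<\Delta-\delta.
\end{equation}
In particular, (F2) holds.

\emph{Case 1: $\tau\le t$.} Choose $i$ and $j=i+\tau$ with
$\Delta:=s_i-s_j>\delta$, and a step $k$ of size $\delta$. The fork is the
\emph{relay}
\[
[\,x\succ\dots\succ w\mid g_e\,]_i,\qquad
[\,g_e\mid y\,]_k,\qquad [\,g_e\mid z\,]_k,
\]
where the first list has $\tau$ members and is just $x$ if $\tau=1$. If
$\tau\ge2$, then minimality gives $s_i-s_{j-1}\le\delta$ and
$s_{i+1}-s_j\le\delta$. The second inequality shows that $i$ is a step, and the
first then gives $s_{i+1}=\dots=s_{j-1}$. So the candidates between $x$ and $w$
keep their scores when $g_e$ passes them.

For every $\tau$, therefore, $x$ is relieved exactly when $g_e$ climbs to
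position $i$ and gains $\Delta$. In each of the other two votes, $g_e$ can shed
$\delta$ by charging $y$ or $z$. By~\eqref{eq:relay}, a relieving completion is
legal exactly when it charges both. This is (F3).

\emph{Case 2: $\tau>t$.} Then $t\ge4$ and there is an inner step $k$. Since
$\tau>3$, we have $s_{k-1}=s_k=s_{k+1}+\delta=s_{k+2}+\delta$. The fork is the
single vote
\[
[\,x\succ w\mid y\succ z\,]_{k-1}.
\]
The upper two of these four positions hold $\{x,w\}$, $\{x,y\}$, or $\{y,z\}$.
Only the last choice relieves $x$, and it charges $y$ and $z$. The score of
$g_e$ does not vary, so all completions are legal and (F3) holds. In this case
put $\Delta=2\delta$.

\emph{The complete votes.} Add the $m-1$ nontrivial cyclic shifts of every
default vote. All default scores are now equal. To move $s_u-s_v$ points from
$w$ to a candidate $a$, take a vote with $w$ in position $u$ and $a$ in position
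$v$. Add its $m-1$ nontrivial cyclic shifts, and add the vote itself with $w$
and $a$ exchanged. With at most three such transfers per candidate, each of
$\delta$ or $\Delta$ points (in Case~2, at most four of $\delta$ points), let
$w$ give away the following amounts.
\[
\begin{array}{c|c|c|c}
c & x\in X & a\in Y\cup Z & g_e\\\hline
\Delta+\delta & \Delta+2\delta & \Delta &
\min(\Delta+\delta,\,3\delta)=\Delta+\delta-\sigma
\end{array}
\]
The score of $c$ is the same in all completions, and $w$ and the idle candidates
stay below it. Each $x$ starts $\delta$ above $c$, never gains, and loses at
least $\delta$ when relieved. Each element of $Y\cup Z$ starts $\delta$ below
$c$, never loses, and gains $\delta$ per charge. Each $g_e$ starts $\sigma$
below $c$ and is affected only by its own fork. Hence (F1) holds, and
Lemma~\ref{lem:fork} applies.
\end{proof}

\begin{proof}[Proof of (b)]
For bounded $m$, there are at most $(n+1)^{m!}$ multisets of completed votes,
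and the attainable ones can be listed by processing the votes one at a time
(see also~\cite{Wal}). So assume $1\le t<\theta_m$. Then $\tau>1$, and every
step has size $\delta$. After shifting and scaling, a complete vote gives one
point to each of its top $k$ candidates for every step $k$.

Fix a partial vote. The best and worst positions of $a$ over its completions are
\[
\best(a)=1+|\{b:b\succ a\}|,\qquad \worst(a)=m-|\{b:a\succ b\}|.
\]
Their difference counts the undetermined pairs containing $a$, so it is at most
$t$. For a step $k$, let
\[
F_k=\{a:\worst(a)\le k\},\qquad S_k=\{a:\best(a)\le k<\worst(a)\}.
\]
The top $k$ candidates of any completion form a set $F_k\cup R_k$, where
$R_k\subseteq S_k$ has size $k-|F_k|$. We claim that \emph{every} choice of such
sets $R_k$, one for each step, comes from a completion. This follows from two
facts.

First, $F_k\cup S_k\subseteq F_{k'}$ for steps $k<k'$. Otherwise some $a$ has
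$\best(a)\le k<k'<\worst(a)$. Then $s_{\best(a)}-s_{\worst(a)}\ge2\delta$, and
so $\tau\le t$, a contradiction.

Second, no two members of $S_k$ are comparable. Suppose that $a,b\in S_k$ and
$a\succ b$. Take two completions whose top-$k$ sets $U$ and $U'$ satisfy
$b\in U$ and $a\notin U'$. Then $a,b\in U\setminus U'$, so
$|U'\setminus U|=|U\setminus U'|\ge2$. Thus $k$ is inner, and the two
completions disagree on at least four pairs. This gives $\theta_m\le4\le t$,
again a contradiction.

A candidate above a member of $F_k$ lies in $F_k$. A candidate above a member of
$S_k$ lies in $F_k\cup S_k$, and hence in $F_k$ by the second fact. So the sets
$F_k\cup R_k$ are upward closed, and by the first fact they are nested. List the
smallest of them, then their successive differences, and then the remaining
candidates, ordering each group consistently with the vote. This is the
completion we claimed.

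Completing the election therefore amounts to meeting one request
$(S_k,k-|F_k|)$ for each vote and each step, where a pick is worth one point. If
$c\in S_k$, the request calls for at least one pick, and picking $c$ in place of
a rival can only help $c$. So pick $c$ wherever possible, which fixes its score.
Give each rival a capacity equal to that score minus the points that the rival
receives from the sets $F_k$. Lemma~\ref{lem:flow} decides whether the remaining
picks can be made.
\end{proof}

We now translate the theorem into the language of~\cite{DM}. A rule is
\emph{smooth} if, for all large $m$, its next vector arises by inserting a score
at one end or between two equal scores. It is \emph{Borda-like} if all steps
have the same size for every large $m$, and \emph{differentiating} otherwise.
The \emph{difference vector} is $(s_1-s_2,\dots,s_{m-1}-s_m)$, scaled to have
greatest common divisor one. A rule is \emph{$\pi$-contaminated} if the pattern
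$\pi$ occurs as a consecutive block of this vector for infinitely many $m$, and
\emph{$\pi$-free} otherwise.

\begin{corollary}[{\cite[Theorems 6, 8, 9, and 10]{DM}}]\label{cor:smooth}
Let $s$ be a smooth scoring rule whose vectors are computable in polynomial
time.
\begin{enumerate}
\item $\PW_1$ is \NP-complete if $s$ is differentiating, and in \Pb{} otherwise.
\item If $s$ is Borda-like, then $\PW_2$ is \NP-complete if $s$ is
$\langle1,1\rangle$-contaminated, and in \Pb{} otherwise.
\end{enumerate}
Now let $s$ also be Borda-like and $\langle1,1\rangle$-free.
\begin{enumerate}\setcounter{enumi}{2}
\item $\PW_3$ is \NP-complete if $\langle1,0,1\rangle$ occurs for all large $m$,
and in \Pb{} if $s$ is $\langle1,0,1\rangle$-free.
\item If $s$ is $\langle0,1,0\rangle$-contaminated, then $\PW_4$ is
\NP-complete. Otherwise $s$ eventually coincides with plurality, with veto, or
with $(2,1,\dots,1,0)$. In the first two cases $\PW_t$ is in \Pb{} for every
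$t$. In the third, $\PW_{m-1}$ is \NP-complete and $\PW_{m-2}$ is in \Pb.
\end{enumerate}
\end{corollary}

\begin{proof}
Up to scaling, a smooth insertion adds an entry at one end of the difference
vector or duplicates a zero in it. This preserves each of three properties:
having steps of two different sizes, having two adjacent steps, and having a
step with zero differences on both sides. If one of them holds for infinitely
many $m$, it therefore holds for all large $m$.

For $t\le3$ we have $\theta\le t$ exactly when $\tau\le t$. Now $\tau=1$ exactly
when two steps differ in size. Otherwise $\tau$ is one more than the least
distance between two steps. In that case $\tau=2$ exactly when
$\langle1,1\rangle$ occurs, and $\tau=3$ exactly when $\langle1,0,1\rangle$
occurs and $\langle1,1\rangle$ does not. Parts 1--3 follow from
Theorem~\ref{thm:scoring}.

In part 4, for large $m$, an inner step is the same as an occurrence of
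$\langle0,1,0\rangle$, and it gives $\theta\le4$. If the rule is
$\langle0,1,0\rangle$-free, then eventually only $1$ and $m-1$ can be steps. A
step at one end then stays at that end, because adding an entry beyond it would
make it inner. So the rule settles on plurality, veto, or $(2,1,\dots,1,0)$,
whose thresholds are $\infty$, $\infty$, and $m-1$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:scoring} with $t=m^2$ also gives the dichotomy of~\cite{BD,BR}
for \emph{pure} rules, in which each vector arises from the previous one by
inserting a score anywhere. Indeed, $\theta\le m^2$ for every vector other than
plurality and veto, and an insertion cannot turn such a vector into plurality or
veto.
\end{remark}

\subsection{Copeland$^\alpha$ Voting Rule}

We set margins by the construction of McGarvey~\cite{McG}.

\begin{lemma}\label{lem:margins}
Given complete votes and antisymmetric target margins that all have the same
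parity, we can add complete votes that realize the targets. The time is
polynomial in $m$, $n$, and the largest target.
\end{lemma}

\begin{proof}
Every margin has the parity of $n$, so one extra vote corrects the parity if
needed. Let $L$ list the candidates other than $a$ and $b$. The two votes
$a\succ b\succ L$ and $\operatorname{reverse}(L)\succ a\succ b$ raise $\DD(a,b)$
by $2$ and cancel on every other pair.
\end{proof}

\begin{theorem}\label{thm:cophard}
For Copeland$^\alpha$ with $\alpha\in[0,1]$, the problem $\PW_2$ is \NP-hard. If
$\alpha\notin\{0,\frac12,1\}$, then $\PW_1$ is \NP-hard.
\end{theorem}

\begin{proof}
We use the relay again, on the candidates
$K=X\cup Y\cup Z\cup\{c,w\}\cup\{g_e:e\in T\}$ and some dummies added below.
The fork of $e=(x,y,z)$ is
\[
[\,x\succ w\mid g_e\,]_1,\qquad[\,g_e\mid y\,]_1,\qquad[\,g_e\mid z\,]_1,
\]
with $w$ omitted from the first list when $t=1$. Every undetermined pair of this
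fork contains $g_e$ and is undetermined in just one vote. For each such pair,
ordered $a\succ b$ by default, we prescribe the default margin $\DD(a,b)=\mu$
from the table below. Reversing the pair changes the margin to $\mu-2$, so that
$a$ loses $\delta$ points and $b$ gains $\gamma$ points. The last column is the
total gain of $g_e$ in the first vote when it overtakes $x$.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|c|c|c|c}
 & \mu & \delta & \gamma & \Delta\\\hline
t=2 & 1 & 1 & 1 & 2\\
t=1,\ 0<\alpha<\frac12 & 0 & \alpha & 1-\alpha & 1-\alpha\\
t=1,\ \frac12<\alpha<1 & 2 & 1-\alpha & \alpha & \alpha
\end{array}
\]
In each row $\Delta>\delta>0$ and $\gamma>0$. The fork relieves $x$ if $g_e$
overtakes $x$, and charges $y$, or $z$, if that candidate overtakes $g_e$. It is
legal if $g_e$ gains at most $\sigma=\max(0,\Delta-2\delta)$. As before,
\eqref{eq:relay} gives (F2) and (F3). Condition (F1) holds once the dummies
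score less than $c$ and the default scores, relative to that of $c$, are
\[
+\delta\text{ on }X,\qquad -\gamma\text{ on }Y\cup Z,\qquad
-\sigma\text{ for each }g_e,\qquad -1\text{ for }w.
\]

Each of these offsets has the form $p+q\alpha$ with integers $|p|,|q|\le3$,
where $q=0$ if $t=2$. For $c$, take $p=q=0$. Choose arbitrary winners for the
remaining contests inside $K$, and let $\kappa=|K|+3$. Add $6\kappa+7$ dummies
in a circle, each beating the next $3\kappa+3$. A dummy then scores at most
$3\kappa+3+|K|=4\kappa$. Choose the results of each member of $K$ against the
dummies so that, by default, it has $5\kappa+p$ wins in total, together with
$\kappa+q$ ties if $t=1$ and no ties if $t=2$. This is possible because it has
fewer than $\kappa-3$ contests inside $K$ and needs at most $6\kappa+6$ wins and
ties altogether. Lemma~\ref{lem:margins} realizes all these results, with
margins $\pm1$ if $t=2$ and margins $0,\pm2$ if $t=1$. Now
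Lemma~\ref{lem:fork} applies.
\end{proof}

The remaining algorithms concern $t=1$. The two members of a vote's only
undetermined pair are adjacent in both completions, since a candidate between
them would make them comparable. Moreover, different margins can be chosen
independently, because no vote leaves two of them open. If the pair contains
$c$, we resolve it in favor of $c$. Under Copeland$^\alpha$ and maximin, this
neither lowers the score of $c$ nor raises that of a rival, and it fixes the
score of $c$.

\begin{theorem}\label{thm:copeasy}
For Copeland$^\alpha$ with $\alpha\in\{0,\frac12,1\}$, the problem $\PW_1$ is in
\Pb.
\end{theorem}

\begin{proof}
Consider a contest between rivals $a$ and $b$ of $c$. Its possible margins form
an arithmetic progression with difference $2$. If $\alpha=0$, a tie gives
neither rival a point, so we choose it whenever it is available. If $\alpha=1$,
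a tie gives both a point, so we discard it whenever another result is available.
If $\alpha=\frac12$ and $n$ is odd, there are no ties. In these cases the
contest now either has a fixed result or gives one point to the rival of our
choice, which is the request $(\{a,b\},1)$.

If $\alpha=\frac12$ and $n$ is even, count in half-points. Every contest
distributes two of them. Since the margin cannot skip zero, the possible shares
of $a$ form an interval $\{u,\dots,v\}\subseteq\{0,1,2\}$. Give $u$ half-points
to $a$ and $2-v$ to $b$, and make $v-u$ requests $(\{a,b\},1)$.

In all cases, let the capacity of a rival be the score of $c$ minus the rival's
fixed points, in the same unit, and apply Lemma~\ref{lem:flow}.
\end{proof}

\begin{remark}
The reduction for $\alpha\le\frac12$ in~\cite[Lemma 13]{DM} gives a candidate
$d_i$ one spare point, so that it cannot beat both of the literal candidates
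$x_i$ and $\bar x_i$. However, $d_i$ can tie with both, gaining $2\alpha\le1$,
after which both literals can serve a clause. Theorem~\ref{thm:cophard} shows
that the statement of that lemma is nevertheless true for $0<\alpha<\frac12$.
\end{remark}

\subsection{Maximin and Bucklin Voting Rules}

\begin{theorem}\label{thm:maximin}
For maximin, $\PW_2$ is \NP-complete and $\PW_1$ is in \Pb.
\end{theorem}

\begin{proof}
For hardness, the candidates are $X\cup Y\cup Z\cup\{c\}$, and the fork of
$(x,y,z)$ consists of two copies of $[\,x\mid y\succ z\,]_1$. No pair is
undetermined in two forks, since two triples share at most one element. Use
Lemma~\ref{lem:margins} to set the default margins $\DD(x,y)=4$ and $\DD(x,z)=2$
for every triple, $\DD(x_0,c)=2$ for one fixed $x_0\in X$, and $0$ on all other
pairs. The score of $c$ is always $-2$ and all margins are even. So $c$ wins
exactly when every rival loses some contest.

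All completions are legal. The fork relieves $x$ if $x$ loses to $z$; note that
$x$ can never lose to $y$. It charges $y$, or $z$, if that candidate no longer
loses to $x$. An element of $Y\cup Z$ lies in exactly two triples, so it loses
some contest exactly when it is charged at most once. This gives (F1), and (F2)
is clear. Finally, $x$ is relieved exactly when both copies read
$y\succ z\succ x$. Then $\DD(x,y)=0$ and $\DD(x,z)=-2$, which gives (F3).

For $t=1$, let $\rho$ be the fixed score of $c$. If $\rho\ge0$, then $c$ wins,
because every rival $a$ has $\DD(a,c)\le0$. Otherwise each rival $a$ needs a
pair $\{a,b\}$ with $\DD(a,b)\le\rho<0$, and no pair can serve both of its
members. Let $S_a$ be the set of pairs $\{a,b\}$ for which $\DD(a,b)\le\rho$ is
attainable. Apply Lemma~\ref{lem:flow} to the requests $(S_a,1)$, with capacity
one for every pair.
\end{proof}

\begin{theorem}\label{thm:bucklin}
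For Bucklin, $\PW_2$ is \NP-complete and $\PW_1$ is in \Pb.
\end{theorem}

\begin{proof}
For hardness, let $K=X\cup Y\cup Z\cup\{c\}$, $k=|K|+1$, and $h=|T|+2|X|$. In
the following votes, every unspecified position among the top $k$ holds a new
dummy, which is outside the top $k$ in all other votes.
\begin{itemize}
\item The fork of $(x,y,z)$ is the single vote $[\,x\mid y\succ z\,]_{k-1}$.
\item One vote has $c$ in position $k$. For each $x\in X$, two votes have $x$ in
position $k$.
\item In $h$ further votes, we put members of $K$ into the top $k-1$ positions
until the default value of $N_{k-1}$ is $h-1$ on $Y$ and $h$ on the rest of $K$.
This is possible because $k-1=|K|$ and the earlier votes contribute at most
$3\le h-1$ to each value.
\end{itemize}
There are $2h+1$ votes. By default, position $k$ is held once by $c$, twice by
each element of $X\cup Y$, and never by an element of $Z$. So the default counts
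are as follows.
\[
\begin{array}{l|c|c|c|c|c}
 & c & x\in X & y\in Y & z\in Z & \text{dummy}\\\hline
N_{k-1} & h & h & h-1 & h & \le1\\
N_k & h+1 & h+2 & h+1 & h & \le1
\end{array}
\]
In every completion, $c$ first has a majority at level $k$. It therefore wins
exactly when all candidates have $N_{k-1}\le h$ and $N_k\le h+1$. All
completions of a fork are legal. When $y$ overtakes $x$, the count $N_{k-1}(y)$
rises by one, which we call charging $y$, and $N_{k-1}(x)$ drops by one. When
$z$ also overtakes $x$, the count $N_k(z)$ rises by one and $N_k(x)$ drops by
one, which we call charging $z$ and relieving $x$. No other entry of the table
changes, so (F1)--(F3) hold.

For $t=1$, observe that $c$ wins if and only if some $k$ satisfies
\begin{equation}\label{eq:bucklin}
N_k(c)>n/2,\qquad\text{and}\qquad
N_{k-1}(a)\le\lfloor n/2\rfloor,\quad N_k(a)\le N_k(c)\quad\text{for all }a\ne c.
\end{equation}
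Indeed, if $c$ wins, take $k=\ell$. Conversely, \eqref{eq:bucklin} gives
$\ell\le k$, and if $\ell<k$ then $c$ alone has a majority at level $\ell$.
Moving $c$ up preserves~\eqref{eq:bucklin}, so we may again resolve all pairs
containing $c$ in its favor. This fixes the counts of $c$. A remaining pair
$\{a,b\}$ in positions $j$ and $j+1$ adds one to either $N_j(a)$ or $N_j(b)$,
and its order affects no other count. This is the request
$(\{(a,j),(b,j)\},1)$. For each $k$ with $N_k(c)>n/2$, apply
Lemma~\ref{lem:flow} to the requests with $j\in\{k-1,k\}$. The capacities are
the bounds in~\eqref{eq:bucklin} minus the fixed contributions.
\end{proof}

\begin{remark}[Unique winners]
The theorems also hold if $c$ must be the only winner. In the reductions for
scoring rules and Copeland$^\alpha$, start each $x$ level with $c$, each element
of $Y\cup Z$ two charges below $c$, and each $g_e$ at $\Delta-\delta$ below $c$.
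A fork is then legal if $g_e$ gains less than $\Delta-\delta$. For scoring
rules, this only changes the amounts given to $c$ and $g_e$, to $\Delta+2\delta$
and $3\delta$. For maximin, set $\DD(x_0,c)=0$. For Bucklin, add a second vote
with $c$ in position $k$ and increase $h$ by one. In the algorithms, make the
comparisons with $c$ strict. For maximin this means accepting if $\rho>0$ and
otherwise using $\rho-1$ in place of $\rho$.
\end{remark}

\section{Conclusion}

All the hardness results above have one cause: the votes can express that one
rival of $c$ is helped out of the way only if two others come closer to beating
$c$. Below the thresholds, the choices in the votes are independent, and a flow
computation decides the problem. Dey and Misra asked about scoring rules beyond
the smooth ones. For a given bound $t$, Theorem~\ref{thm:scoring} settles every
polynomial-time computable scoring rule except those for which the set
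$\{m:t(m)\ge\theta_m\}$ is infinite but has superpolynomial gaps. We make no
claim about these.

\end{document}
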